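# Principal Components from High Breakdown Covariance Estimators when the Dimension is Proportional to the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ observations from a $p$-variate normal distribution, with $p/n\to\gamma\in(0,1-\alpha)$, where $\alpha\le1/2$ is the nominal breakdown point of the estimator. The biweight S-estimator and the Minimum Covariance Determinant (MCD) estimator, both taken as exact minimizers, are determined up to a vanishing error in standardized operator norm. The S-estimator is equivalent to the sample covariance matrix. The MCD is equivalent in distribution to the sample covariance matrix of $n(1-\alpha)$ observations, and reweighting with the usual cutoff recovers none of the discarded ones. Limits and phase transitions for the principal components follow. When the population eigenvalues are bounded away from zero and infinity, a number of outliers not growing with $n$ can turn the first principal component of each of these estimators arbitrarily close to any given direction.

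## 1 Introduction

A standard way to protect principal component analysis (PCA) against outliers is to diagonalize a robust estimate of the covariance or correlation matrix. Croux and Haesbroeck (2000) compared the main candidates through influence functions and efficiencies. They recommended the S-estimator, with the reweighted MCD (RMCD) as an alternative for exploratory work. Their eigenvector efficiencies improve with the dimension, reaching 0.997 and 0.933 respectively at $p=30$. They also observed that both methods cease to be defined once $p$ exceeds $n(1-\alpha)$.

Those efficiencies refer to fixed $p$ and $n\to\infty$, as does the underlying theory (Davies 1987, Lopuhaä 1989, Butler, Davies and Jhun 1993, Croux and Haesbroeck 1999, Cator and Lopuhaä 2012). They do not describe the range in which $p$ is a sizeable fraction of $n$. In that range classical PCA has a phase transition (Baik, Ben Arous and Péché 2005, Paul 2007). M-estimators have been analyzed there by Couillet, Pascal and Silverstein (2015), Morales-Jimenez, Couillet and McKay (2015) and Zhang, Cheng and Singer (2016). These analyses concern estimating equations with a unique solution. High breakdown estimators solve nonconvex or combinatorial problems, and no corresponding theory appears to be available. The closest result is that of Rocke (1996), who showed at the population level that the biweight S-estimator gives almost equal weights when $p$ is large, and loses robustness as a consequence.

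This paper gives such a theory at the normal model, for every ratio $0<\gamma<1-\alpha$. Fix $\alpha\in(0,1/2]$, write $d^2(x,m,C)=(x-m)'C^{-1}(x-m)$, and let covariance matrices have the number of points as divisor. The sample covariance matrix of $x_1,\dots,x_n$ is denoted by $\mathrm{Cov}_n$.

The biweight S-estimator $(m_S,C_S)$ is any minimizer of $\det C$ subject to
$$\frac1n\sum_{i=1}^n\rho\big(d^2(x_i,m,C)/c_0^2\big)=\alpha,\qquad \rho(t)=1-(1-t)_+^3,\tag{1.1}$$
where $c_0$ solves $E\rho(\chi^2_p/c_0^2)=\alpha$.

The MCD (Rousseeuw 1985) selects the subset $H_0$ of size $h=\lfloor n(1-\alpha)\rfloor$ whose covariance matrix $C_{\rm MCD}$ has minimal determinant. The robust distance $RD_i$ is the distance of $x_i$ from the mean of $H_0$ in the metric of $C_{\rm MCD}$. The matrix $C_{\rm RMCD}$ is the covariance matrix of $H_1=\{i:RD_i^2\le q_n\}$, and $h_1=|H_1|$. The cutoff is deterministic and satisfies
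$$q_n/p\to1,\qquad \liminf\,(q_n-p)/\sqrt p>0.\tag{1.2}$$
This covers the customary $\chi^2_{p,0.975}$, with or without the consistency factor of the initial MCD. All consistency factors tend to one and are omitted.

Section 2 treats the covariance matrix and Section 3 the correlation matrix. Section 4 considers the effect of a few outliers, and Section 5 the robust distances. Section 6 concludes. Proofs are collected in the Appendix.

## 2 High Breakdown PCA based on the Covariance Matrix

From now on $x_1,\dots,x_n$ are independent $N_p(\mu,\Sigma)$, where $\mu$ and the positive definite matrix $\Sigma$ may depend on $n$, and
$$p/n\to\gamma\in(0,1-\alpha).\tag{2.1}$$
Put $y=\gamma/(1-\alpha)$. The operator norm is written $\|\cdot\|$, and limits of random quantities are in probability.

**Theorem 1.** *At the normal model and under (2.1), uniformly over the minimizers in (1.1),*
$$\big\|\mathrm{Cov}_n^{-1/2}\,C_S\,\mathrm{Cov}_n^{-1/2}-I\big\|\to0 .$$

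Neither matrix is consistent for $\Sigma$ in this regime. The theorem says that they make the same error, so that the S-estimator has no first order loss of efficiency.

The MCD behaves differently. A first indication is the following inequality, which needs no model.

**Lemma 1.** *For any data set with $h>p$ and $C_{\rm MCD}$ nonsingular, every $j\notin H_0$ satisfies*
$$RD_j^2\ \ge\ p\,\frac{h+1}{h-p}.$$

A chi-squared cutoff is $p+O(\sqrt p)$. Reweighting therefore cannot readmit a single trimmed point once $p$ is large compared with $n^{2/3}$.

**Theorem 2.** *Assume the normal model, (1.2) and (2.1). For large $n$ one has $H_1\subset H_0$, and there is a $c>0$ with $P(h_1\ge cn)\to1$.*

*Let $(C,N)$ stand for $(C_{\rm MCD},h)$ or $(C_{\rm RMCD},h_1)$. On an extension of the probability space there is a matrix $W$ which, given $N$, is distributed as the covariance matrix of $N$ independent $N_p(\mu,\Sigma)$ observations, and which satisfies*
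$$\big\|\Sigma^{-1/2}(C-W)\Sigma^{-1/2}\big\|\to0 .$$

For the purposes of PCA, the best of all $\binom nh$ subsets is thus equivalent to one drawn at random.

The difficulty lies in the extreme eigenvalues. Some subsets do produce a spurious one: for small $\gamma$, take the $h$ points closest to a hyperplane through the center. A determinant criterion might be expected to favor such subsets. The proof shows first that only $e^{o(n)}$ subsets have a determinant within a constant factor of the minimum. It then redraws one eigenvalue of the selected subset from its conditional distribution. A spurious value is exponentially unlikely under this redrawing, while the subset remains nearly optimal.

To see the consequences for PCA, define
$$\Lambda(\theta,r)=\begin{cases}(1+\theta)(1+r/\theta),&\theta>\sqrt r,\\ (1+\sqrt r)^2,&\theta\le\sqrt r,\end{cases}\qquad \Psi(\theta,r)=\frac{(1-r/\theta^2)_+}{1+r/\theta}.$$

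**Corollary 1.** *Under the assumptions of Theorem 2, let $\Sigma=I+\theta vv'$ with $\|v\|=1$ and fixed $\theta>0$. Put $N=n$, $h$ or $h_1$ for the S, MCD or RMCD estimator respectively. Its largest eigenvalue $\hat\lambda$ and corresponding unit eigenvector $\hat v$ satisfy*
$$\hat\lambda-\Lambda(\theta,p/N)\to0,\qquad (v'\hat v)^2-\Psi(\theta,p/N)\to0 .$$

Measured by equivalent sample size, the efficiency is 1 for the S-estimator, $1-\alpha$ for the MCD, and at most $1-\alpha$ for the RMCD. If $\sqrt\gamma<\theta\le\sqrt y$, the first component of the S-estimator is correlated with $v$, whereas those of the MCD and RMCD are asymptotically orthogonal to it. Table 1 gives some values.

*Table 1: Threshold and limit of $(v'\hat v)^2$ for $\gamma=0.25$. The RMCD does no better than the MCD.*

| Estimator | Threshold | $\theta=0.6$ | $\theta=1$ | $\theta=2$ |
|---|---|---|---|---|
| Classical and S | 0.500 | 0.216 | 0.600 | 0.833 |
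| MCD, $\alpha=0.25$ | 0.577 | 0.048 | 0.500 | 0.786 |
| MCD, $\alpha=0.5$ | 0.707 | 0 | 0.333 | 0.700 |

## 3 High Breakdown PCA based on the Correlation Matrix

Write $R(C)=\mathrm{diag}(C)^{-1/2}\,C\,\mathrm{diag}(C)^{-1/2}$. Since the preceding approximations hold in operator norm, they survive this standardization.

**Corollary 2.** *Under the assumptions of Theorem 2, suppose that $\|R(\Sigma)\|$ is bounded. Then $\|R(C_S)-R(\mathrm{Cov}_n)\|\to0$, and $\|R(C)-R(W)\|\to0$ for both pairs $(C,W)$ of Theorem 2.*

The ordering of the three estimators is therefore the same for correlation based PCA. No condition on the scales of the variables is required.

## 4 The Influence of a Few Outliers

For fixed $p$, the eigenvectors of these estimators have bounded influence functions, and a fixed number of outliers has a vanishing effect. This protection is lost under (2.1).

**Theorem 3.** *Assume the normal model, (1.2) and (2.1), and let the eigenvalues of $\Sigma$ be bounded away from zero and infinity. For every $\eta>0$ there is a $k_0$ with the following property. Fix $k\ge k_0$, put $L=\exp(\gamma k/5)$, and let $e$ be any sequence of unit vectors. Replace $x_1,\dots,x_k$ by $\mu+L\sqrt n\,e$. Then, with probability tending to one, each of the S, MCD and RMCD estimators has*
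$$\hat\lambda\ge L\qquad\text{and}\qquad(e'\hat v)^2\ge1-\eta .$$

Stretching an ellipsoid to cover the outliers costs about $\log L^2$ in log determinant, while rejecting them costs a multiple of $k$. There is no conflict with a positive breakdown point, which only prevents the eigenvalues from becoming infinite for a given $n$. The theorem is a finite-contamination counterpart of the phenomenon described by Rocke (1996).

## 5 The Robust Distances

Robust distances are commonly compared with a chi-squared quantile to identify outliers. On clean data they separate into two groups.

**Theorem 4.** *At the normal model and under (2.1),*
$$\max_{i\in H_0}\Big|\frac{RD_i^2}{p}-1\Big|\to0,\qquad \max_{i\notin H_0}\Big|\frac{RD_i^2}{p}-\frac1{1-y}\Big|\to0 .$$

An index plot thus shows a well separated group of about $\alpha n$ apparent outliers when there are none. Hardin and Rocke (2005) proposed a scaled $F$ approximation for the trimmed distances, based on treating the MCD as a Wishart matrix. Theorems 2 and 4 justify this to first order, with about $h$ degrees of freedom.

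Theorem 4 also shows how to restore efficiency. If $q_n$ is replaced by $(1+\eta)ph/(h-p)$ for any fixed $\eta>0$, then $C_{\rm RMCD}=\mathrm{Cov}_n$ with probability tending to one at the normal model.

## 6 Conclusion

For normal data with $p/n\to\gamma\in(0,1-\alpha)$, the preference of Croux and Haesbroeck for the S-estimator is confirmed as far as efficiency is concerned. It retains the classical threshold and accuracy. The high efficiency of the RMCD for fixed $p$ does not carry over unless its cutoff is changed. With their usual tuning, none of the three estimators protects the first component against a bounded number of well placed outliers.

The results concern exact minimizers, and not the output of approximate algorithms. The limit of $h_1/n$ has not been determined, and non-normal models have not been treated.

## 7 Appendix

By affine equivariance, work with $z_i=\Sigma^{-1/2}(x_i-\mu)$, the rows of a standard Gaussian matrix $Z$. The letters $c,K$ denote positive constants that do not depend on $n$ and may change from line to line. "With high probability" means with probability tending to one.

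Gaussian concentration will be used in the following form. If $f$ is $b$-Lipschitz for the Frobenius norm, then $Ee^{\lambda(f-Ef)}\le e^{\lambda^2b^2/2}$, and hence $P(|f-Ef|>x)\le2e^{-x^2/(2b^2)}$. The vector of singular values of a matrix is 1-Lipschitz.

For weights $w_i\ge0$ with sum $|w|$, let $\bar z_w$ be the weighted mean and
$$A_w=\sum_i w_i(z_i-\bar z_w)(z_i-\bar z_w)'=Z'Q_wZ,\qquad Q_w=\mathrm{diag}(w)-ww'/|w| .$$
Since $a'A_wa=\min_b\sum w_i(a'z_i-b)^2$, the matrix $A_w$ increases with $w$. Adding a point $z$ with weight $\omega$ changes it into
$$A_w+\frac{\omega|w|}{|w|+\omega}(z-\bar z_w)(z-\bar z_w)'.\tag{7.1}$$
Subsets are identified with their indicator vectors, so that $Q_H$ is a projection of rank $|H|-1$.

Let $Y=[Z,\mathbf 1]$, and let $Y_H$ consist of its rows in $H$. One has $\det(Y'\mathrm{diag}(w)Y)=|w|\det A_w$. The projection $\Pi_H$ on the column space of $Y_H$ has diagonal elements
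$$\ell_i(H)=1/|H|+(z_i-\bar z_H)'A_H^{-1}(z_i-\bar z_H),$$
called leverages. They sum to $p+1$, and deleting row $i$ multiplies $\det(Y_H'Y_H)$ by $1-\ell_i(H)$.

**Proof of Lemma 1:** This is an exchange argument, as in Hawkins (1994). By optimality of $H_0$, the point $j$ has the largest leverage in $H_0\cup\{j\}$. That leverage is therefore at least $(p+1)/(h+1)$. It equals $q/(1+q)$ with $q=(1+RD_j^2)/h$. Hence $q\ge(p+1)/(h-p)$, which is the stated inequality. □

Two uniform estimates are needed next.

**Lemma 2.** *For $\gamma'>\gamma$ there are $c_1,K_1>0$ such that, for large $n$, the event*
$$\Omega=\{\|Z\|^2\le K_1n,\ \ \lambda_{\min}(A_H)\ge c_1n\ \text{ for all }|H|\ge\gamma'n\}$$
*has probability at least $1-4^{-n}$.*

**Proof of Lemma 2:** The bound on $\|Z\|$ follows from concentration, for $K_1$ large. Fix $H$ and put $\nu=|H|-1$. If $\|Z\|^2\le K_1n$ and $\lambda_{\min}(A_H)<c_1n$, then some point $a$ of a $\sqrt{c_1/K_1}$-net of the unit sphere has $a'A_Ha\le4c_1n$. Since $P(\chi^2_\nu\le x)\le(ex/\nu)^{\nu/2}$, this has probability at most
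$$\big(3\sqrt{K_1/c_1}\big)^p(4ec_1n/\nu)^{\nu/2}\le K^nc_1^{(\nu-p)/2}.$$
Take $c_1$ small and sum over $H$. □

Unless stated otherwise, $\gamma'$ is fixed in $(\gamma,1-\alpha)$. On $\Omega$, one has $\|\bar z_w\|=O(1)$ for bounded weights with $|w|\ge cn$. Also $s_{\min}(Y_H)\ge c\sqrt n$ for $|H|\ge\gamma'n$, because $\|Z_Ha+b\mathbf 1\|^2=a'A_Ha+|H|(b+a'\bar z_H)^2$.

For a constant $c_2>0$, put
$$F_w(Z)=\sum_{j=1}^p\log\max\{\lambda_j(A_w),c_2n\}.$$
This function is $2\{p\max_iw_i/(c_2n)\}^{1/2}$-Lipschitz, hence $O(1)$-Lipschitz for bounded weights. Let $\sigma_{p+1}$ be the elementary symmetric polynomial of degree $p+1$.

**Lemma 3.** *Fix $\eta>0$ and $\gamma'>\gamma$. With high probability, uniformly over $w\in[0,1/\eta]^n$ having at least $\gamma'n$ entries not smaller than $\eta$,*
$$\log\det A_w\ge\log\{(p+1)!\,\sigma_{p+1}(w)\}-o(n).$$

**Proof of Lemma 3:** The Cauchy–Binet formula gives $E\det A_w=(p+1)!\,\sigma_{p+1}(w)/|w|$. Take $c_2=\eta c_1$. Then $F_w\ge\log\det A_w$, with equality on $\Omega$. Concentration yields
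$$EF_w\ge\log Ee^{F_w}-O(1)\ge\log E\det A_w-O(1)$$
and $P(F_w<EF_w-n^{2/3})\le2\exp(-cn^{4/3})$.

A union bound covers the $e^{O(n\log n)}$ weight vectors on a grid of mesh $1/n$. Rounding $w$ upwards to the grid increases $\sigma_{p+1}$. It changes $\log\det A_w$ by $O(1)$ on $\Omega$, since the partial derivatives $(z_i-\bar z_w)'A_w^{-1}(z_i-\bar z_w)$ are bounded there. □

**Proof of Theorem 1:** Put $t_0=1-(1-\alpha)^{1/3}<0.21$. Then $\rho(t_0)=\alpha$ and $p/c_0^2\to t_0$. Let $V=c_0^2C_S$ and $t_i=d^2(z_i,m_S,V)$.

*Step 1: for each $\varepsilon>0$, the proportion of $i$ with $|t_i-t_0|>\varepsilon$ tends to zero.* Let $g(x)=x-1-\log x$ for $0<x\le1$ and $g(x)=0$ for $x>1$. The function $J(s)=g(t_0/s)-\gamma\log s$ satisfies $sJ'(s)=(1-t_0/s)_+-\gamma$. Its unique minimum is thus at $s_0=t_0/(1-\gamma)$.

The leverages of the full sample tend to $\gamma$ uniformly, by their beta distribution. The sample mean and $\kappa A_{\mathbf 1}$ are therefore feasible values of $(m_S,V)$ for some $\kappa\to\gamma/t_0$. Markov's inequality for $\det A_{\mathbf 1}$ and Stirling's formula give
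$$n^{-1}\log\det(V/n)\le\gamma\log\gamma+J(s_0)+o(1).\tag{7.2}$$

The lower bound uses the duality between covering ellipsoids and weighted covariance matrices (Titterington 1975). Fix a small $\eta>0$ and put $\tilde t_i=\max(t_i,\eta)$. Choose $s$ so that the numbers $\pi_i=(1-\tilde t_i/s)_+$ sum to $p+1$. Then $\eta<s\le1$. Indeed, $s>1$ would give $1-\pi_i\le\rho(\tilde t_i)$ for all $i$, hence $1-\gamma\le\alpha+3\eta+o(1)$, which is false for small $\eta$.

Take $w_i=\pi_i/(1-\pi_i)$. As $\pi_i\le1-\eta$, these weights are bounded. A proportion at least $\gamma(1-\eta/2)/(1-\eta)-o(1)$ of them exceeds $\gamma\eta/2$, so Lemma 3 applies. The product $\sigma_{p+1}(w)\prod(1-\pi_i)$ is the probability that independent Bernoulli$(\pi_i)$ variables sum to $p+1$. It is at least $1/(n+1)$, because an integer mean of such a sum is a mode (Darroch 1964).

From $\log x\le x-1$ and $\mathrm{tr}(V^{-1}A_w)\le\sum w_i\tilde t_i=s(p+1)$ one obtains
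$$\log\det V\ge\log\det(A_w/s)+p-\mathrm{tr}(V^{-1}A_w)/s\ge\log\det A_w-p\log s-1 .$$
Insert Lemma 3, use $-\log(1-\pi_i)=g(\tilde t_i/s)+\pi_i$, and compare with (7.2). The result is
$$\frac1n\sum_i g(\tilde t_i/s)-\gamma\log s\le J(s_0)+o(1).\tag{7.3}$$
This excludes $s\le t_0$, for which the left side is at least $J(t_0)>J(s_0)$.

For $t_0<s\le1$ and all $t>0$, the following inequality holds:
$$\frac{g(t/s)-g(t_0/s)}{1/t_0-1/s}+\frac{\rho(t)-\alpha}{\rho'(t_0)}\ \ge\ \Delta(t):=\int_{t_0}^{\min(t,1)}\frac{(1-x)\{x(1-x)-t_0(1-t_0)\}}{x(1-t_0)^2}\,dx.\tag{7.4}$$
To verify it, note that both sides vanish at $t_0$ and that equality holds for $s=1$. The derivative of the first term is $-(1/t-1/s)_+/(1/t_0-1/s)$. Lowering $s$ from 1 does not decrease this derivative for $t>t_0$, and decreases it for $t<t_0$.

The function $\Delta$ decreases on $(0,t_0)$, increases on $(t_0,1-t_0)$ and decreases on $(1-t_0,1)$. Moreover
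$$\Delta(1)=\frac{t_0}{1-t_0}\Big\{\frac{(1-t_0)^2}{3t_0}-g(t_0)\Big\}>0,$$
since the expression in braces decreases for $t_0<1/2$ and equals $3/2-\log4$ at $1/4$. So $\Delta$ is bounded away from zero outside every neighborhood of $t_0$.

Average (7.4) over the $\tilde t_i$, and use (7.3) and $n^{-1}\sum\rho(\tilde t_i)\le\alpha+3\eta$. This gives
$$J(s)-J(s_0)+\Big(\frac1{t_0}-\frac1s\Big)\frac1n\sum_i\Delta(\tilde t_i)\le K\eta+o(1),$$
with $K$ independent of $\eta$. For small $\eta$, $s$ is therefore close to $s_0>t_0$, and the average of $\Delta(\tilde t_i)$ is $O(\eta)$. Letting $\eta\to0$ completes Step 1.

*Step 2: $\max_i|t_i-t_0|\to0$.* Put $u_i=\rho'(t_i)/\rho'(t_0)\in[0,2]$. The Lagrange equations of (1.1) are
$$m_S=\bar z_u,\qquad V=\kappa A_u,\qquad \kappa=p\Big/\sum_i u_it_i,\tag{7.5}$$
and Step 1 gives $\kappa\to\gamma/t_0$. Let $u^{(i)}$ be $u$ with its $i$th entry set to zero, and put $b_i=z_i'A_{u^{(i)}}^{-1}z_i$.

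Fix $\varepsilon>0$. By Step 1, the set $T=\{j:|u_j-1|>\varepsilon\}$ has size $o(n)$. Off coordinate $i$,
$$(1-\varepsilon)1_{T^c}\le u^{(i)}\le(1+\varepsilon)(\mathbf 1+1_T).$$
For a deterministic pair $(i,T)$ with $|T|=o(n)$, let $w$ be $1_{T^c}$ or $\mathbf 1+1_T$ with coordinate $i$ set to zero. Then $A_w$ is independent of $z_i$. Given $A_w\succeq c_1nI$, the form $z_i'A_w^{-1}z_i$ is within $\varepsilon$ of $\mathrm{tr}A_w^{-1}$ except with probability $2e^{-cn}$. Since $A_w-A_{\mathbf 1}$ has rank $o(n)$, on $\Omega$ one has
$$\mathrm{tr}A_w^{-1}=\mathrm{tr}A_{\mathbf 1}^{-1}+o(1)\to\gamma/(1-\gamma).$$
There are only $e^{o(n)}$ pairs $(i,T)$. A union bound and monotonicity give $b_i\to\gamma/(1-\gamma)$ uniformly in $i$.

Weighted means are bounded on $\Omega$. Thus (7.1) and the Sherman–Morrison formula yield $1/(\kappa t_i)=1/b_i+u_i+o(1)$. Uniformly in $i$, therefore,
$$\psi(t_i)\to t_0,\qquad\text{where }\ \psi(t)=(1-\gamma)t+\gamma\,\frac{t(1-t)_+^2}{(1-t_0)^2}.$$

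The only solution of $\psi(t)=t_0$ is $t_0$. For $t<t_0$, both terms of $\psi$ are smaller than at $t_0$. For $t_0<t\le5/12$ both are larger, since $t(1-t)^2$ is unimodal and is larger at $5/12$ than at $1/4$. For $t>5/12$ one has $\psi(t)>\alpha t>t_0$, because $\alpha/t_0=3-3t_0+t_0^2>12/5$. As $\psi$ is continuous and tends to infinity, Step 2 follows.

Consequently $\max_i|u_i-1|\to0$, so $A_u$ lies between $(1\pm o(1))A_{\mathbf 1}$. Finally $C_S=\kappa A_u/c_0^2$ and $n\kappa/c_0^2\to1$. □

The proof of Theorem 2 uses a perturbation of the data that is statistically undetectable. Perturbations with small total variation were used by Chatterjee (2019) to bound fluctuations from below. Here one is used to count nearly optimal subsets.

Let $\xi_1,\dots,\xi_n$ be uniform on $[-1,1]$, independent of each other and of $Z$. Put
$$\beta=n^{-4/5},\qquad D=\mathrm{diag}\big(\sqrt{1+\beta\xi_i}\big),\qquad\tilde Z=DZ.$$
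The second moment of the likelihood ratio of $\tilde Z$ with respect to $Z$ is
$$\big\{E(1-\beta^2\xi_1\xi_2)^{-p/2}\big\}^n=\{1+O(p^2\beta^4)\}^n\to1.\tag{7.6}$$
The total variation distance between their laws therefore tends to zero.

**Lemma 4.** *Let $\mathcal N_b(Z)$ be the family of subsets of size $h$ for which $\log\det A_H$ is within $b$ of the minimum. For fixed $b$, $n^{-1}\log|\mathcal N_b(Z)|\to0$.*

**Proof of Lemma 4:** Take $c_2=c_1$ and put $F_*=\min_{|H|=h}F_H$. On $\Omega$ this is the minimal log determinant. It is $O(1)$-Lipschitz, so $F_*(Z)-EF_*(Z)=O_P(1)$. By (7.6), $\tilde Z\in\Omega$ with high probability, and
$$F_*(\tilde Z)-F_*(Z)=O_P(1).\tag{7.7}$$

Condition on $Z\in\Omega$ with $\min_i\|z_i\|^2\ge p/2$, an event of high probability. Concavity of the log determinant gives, uniformly in $H$,
$$\log\det A_H(\tilde Z)-\log\det A_H\le\mathrm{tr}\{A_H^{-1}(A_H(\tilde Z)-A_H)\}=\beta\sum_{i\in H}\xi_ia_{H,i}+O(n\beta^2).$$
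Here $a_{H,i}=z_i'A_H^{-1}(z_i-\bar z_H)=z_i'A_H^{-1}z_i+O(n^{-1/2})$ lies in a fixed interval $[c,K]$.

Suppose that $|\mathcal N_b(Z)|\ge e^{\varepsilon n}$. By the lemma of Sauer (1972), a family of more than $\sum_{j<d}\binom nj$ subsets shatters some set of size $d$. Hence there is a set $T$ with $|T|\ge\varepsilon'n$, where $\varepsilon'>0$ depends only on $\varepsilon$, such that every subset of $T$ has the form $H\cap T$ with $H\in\mathcal N_b(Z)$.

Using only $(\xi_i)_{i\in T}$, choose such an $H$ with $H\cap T=\{i\in T:\xi_i<0\}$. The sum of $\xi_ia_{H,i}$ over $H\cap T$ is at most $-c\varepsilon'n/5$ with high probability. The sum over $H\setminus T$ has conditional mean zero and variance $O(n)$. Thus
$$F_*(\tilde Z)\le F_*(Z)+b-c'n^{1/5}$$
with conditional probability tending to one. By (7.7), the event $|\mathcal N_b(Z)|\ge e^{\varepsilon n}$ must have vanishing probability. □

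Call a selection rule $\hat H(Z)$ *stable* if there are events $\Omega'\subset\Omega$ of high probability, and families $\mathcal L(Z)$ whose sizes have a deterministic bound $e^{o(n)}$, such that
$$\hat H(Z)\in\mathcal L(Z^*)\quad\text{whenever }Z\in\Omega',\ Z^*\in\Omega,\ \mathrm{rank}(Z-Z^*)\le1 .$$

**Lemma 5.** *The rules $H_0$ and $H_1$ are stable, and $h_1\ge cn$ with high probability.*

**Proof of Lemma 5:** *Stability of $H_0$.* Let $Z,Z^*\in\Omega$ differ by a matrix of rank one. By interlacing of singular values, their values of $\log\det A_H$ differ by at most $b=\log(K_1/c_1)$ for every $H$ of size $h$. Hence
$$H_0(Z)\in\mathcal N_{2b}(Z^*)\subset\mathcal N_{4b}(Z).$$
By Lemma 4 there is a sequence $\varepsilon_n\to0$ such that $\Omega'=\Omega\cap\{|\mathcal N_{4b}|\le e^{\varepsilon_nn}\}$ has high probability. Let $\mathcal L_0(Z^*)$ be $\mathcal N_{2b}(Z^*)$ if this family has at most $e^{\varepsilon_nn}$ members, and empty otherwise.

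*Size of $H_1$.* By Lemma 1 and (1.2), for large $n$,
$$H_1=\{i\in H_0:\ell_i(H_0)\le\ell^*\},\qquad\ell^*=(1+q_n)/h\to y .$$
If $B_1,B_2$ have the same size and full column rank, their column projections satisfy
$$\|\Pi_1-\Pi_2\|_F=\sqrt2\,\|(I-\Pi_2)\Pi_1\|_F\le\sqrt2\,\|B_1-B_2\|_F/s_{\min}(B_1).\tag{7.8}$$
For $T\subset H$ and $|H|=h$, the sum $\sum_{i\in T}\ell_i(H)$ is therefore $K\sqrt{|T|/n}$-Lipschitz on $\Omega$. Its mean is $|T|(p+1)/h$ by symmetry. Replacing it outside $\Omega$ by a Lipschitz extension with values in $[0,n]$ changes the mean by at most $n4^{-n}$. Concentration and a union bound over at most $3^n$ pairs give, with high probability,
$$\Big|\sum_{i\in T}\{\ell_i(H)-(p+1)/h\}\Big|\le K\sqrt{|T|}\quad\text{for all }T\subset H.$$
Take $T=H_1$ and $H=H_0$. The centered leverages sum to zero over $H_0$, and by (1.2) they exceed $c/\sqrt n$ on $H_0\setminus H_1$. Thus $c(h-h_1)/\sqrt n\le K\sqrt{h_1}$, which bounds $h_1/n$ away from zero.

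*Few leverages are close to the cutoff.* The claim is that
$$n^{-1}\max_{|H|=h}\#\{i\in H:|\ell_i(H)-\ell^*|\le n^{-9/10}\}\to0.\tag{7.9}$$
By (7.6) it suffices to prove this for $\tilde Z$. Fix $Z\in\Omega$ and $T\subset H$ with $|T|\ge\varepsilon n$. Let $\ell$ and $\tilde\ell$ be the vectors of leverages in $H$ for $Z$ and $\tilde Z$. Put $M=\mathrm{diag}(\ell)-\Pi_H\circ\Pi_H\preceq I$, where $\circ$ is the entrywise product.

Restrict $D$ and $\xi$ to $H$. Expanding the inverse in the projection formula shows that $DY_H$ has leverages $\ell_i+\beta(M\xi)_i+O(\beta^2)$. The matrix $[DZ_H,\mathbf 1]$ differs from $DY_H$ by $O(\beta\sqrt n)$ in Frobenius norm. So (7.8) gives
$$\|\tilde\ell-\ell-\beta M\xi\|=O(\beta).$$

Suppose that $|\tilde\ell_i-\ell^*|\le n^{-9/10}$ for all $i\in T$. This is possible only if $\ell_i=y+o(1)$ on $T$. In that case $\mathrm{tr}M_{TT}=\sum_{i\in T}\ell_i(1-\ell_i)\ge c|T|$, and $M_{TT}$ has $d\ge c|T|/2$ eigenvalues of at least $c/2$. Moreover $(M\xi)_T$ must lie in a ball of radius $O(n^{2/5})$ with center determined by $Z$.

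Given the $\xi_i$ outside $T$, a $d$-dimensional projection of $\xi_T$ is thus confined to a ball of radius $O(n^{2/5})$. The density of $\xi_T$ is at most $K^n$ times the standard Gaussian density. The probability is therefore at most $K^n(Kn^{2/5}/\sqrt d)^d\le e^{-cn\log n}$. A union bound over $(T,H)$ proves (7.9).

*Stability of $H_1$.* Under a rank one change of $Z$, the old and new column spaces of $Y_H$ share a subspace of codimension at most one. Their projections differ by at most 2 in trace norm. Hence at most $2n^{9/10}$ leverages change by more than $n^{-9/10}$.

Add the bound (7.9) to $\Omega'$. Then $H_1(Z)$ differs in $o(n)$ elements from $\{i\in H:\ell_i(H;Z^*)\le\ell^*\}$, for $H=H_0(Z)\in\mathcal L_0(Z^*)$. The subsets that arise in this way from members of $\mathcal L_0(Z^*)$ form a family of size $e^{o(n)}$. □

For a subset $H$, put $a=\min(|H|-1,p)$, $b=\max(|H|-1,p)$ and $r=a/b$. Let $\tau_1,\dots,\tau_a$ be the nonzero eigenvalues of $A_H/b$. Write $\mathrm{MP}_r$ for the Marchenko–Pastur law, whose support is $I_r=[\tau_-,\tau_+]$ with $\tau_\pm=(1\pm\sqrt r)^2$.

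**Lemma 6.** *(i) Uniformly over $|H|\ge cn$, the Lévy distance between the empirical distribution of the $\tau_j$ and $\mathrm{MP}_r$ tends to zero.*

*(ii) If $\hat H$ is stable and $|\hat H|\ge cn$ with high probability, then $\max_j\mathrm{dist}(\tau_j,I_r)\to0$ for $H=\hat H$.*

**Proof of Lemma 6:** (i) For bounded Lipschitz $\varphi$, the average of $\varphi(\sqrt{\tau_j})$ is $O(1/n)$-Lipschitz in $Z$. Fixed deviations from its mean have probability at most $2e^{-cn^2}$, as in Guionnet and Zeitouni (2000). Combine the Marchenko–Pastur theorem with a union bound over $H$.

(ii) Include the conclusion of (i) in $\Omega'$, with a deterministic rate. Fix $H$, and label the terms of the singular value decomposition of $Q_HZ$ in random order. The $\tau_j$ are independent of the singular vectors and of $(I-Q_H)Z$. Their joint density is proportional to
$$\prod_j\tau_j^{(b-a-1)/2}e^{-b\tau_j/2}\prod_{j<l}|\tau_j-\tau_l| .$$
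Let $\mathcal F$ be generated by all these variables except $\tau_1$. The conditional density of $\tau_1$ is proportional to $x^{-1/2}e^{bU_n(x)}$, where
$$U_n(x)=\frac{1-r}2\log x-\frac x2+\frac1b\sum_{l\ge2}\log|x-\tau_l| .$$

The estimate for a single eigenvalue follows Ben Arous, Dembo and Guionnet (2001). Define $U$ by replacing the last term with $r\int\log|x-\tau|\,d\mathrm{MP}_r(\tau)$. By the formula for the Stieltjes transform of $\mathrm{MP}_r$, the function $U$ equals a constant $U_0$ on $I_r$. It decreases away from $I_r$, with $|U'(x)|=\sqrt{(x-\tau_-)(x-\tau_+)}/(2x)$. Hence $U\le U_0-c$ on
$$B=\{x\in(0,K]:\mathrm{dist}(x,I_r)>\varepsilon\},$$
where $K$ is chosen to bound all $\tau_j$ on $\Omega$.

Let $G\in\mathcal F$ be the event that $\tau_2,\dots,\tau_a$ are at most $K$ and obey the approximation in (i), with the rate enlarged by $O(1/n)$ so that $\Omega'\subset G$. On $G$, truncating $\log|x-\tau|$ from below gives $U_n\le U+o(1)$ uniformly on $(0,K]$. Also, the average of $U_n$ over $[1,1+\sqrt r]\subset I_r$ is $U_0+o(1)$, since the corresponding average of $\log|x-\tau|$ is continuous in $\tau$. These estimates are uniform in $r$, which stays in a compact subset of $(0,1]$. Jensen's inequality for the normalizing integral now gives
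$$P(\tau_1\in B\mid\mathcal F)\le e^{-cn}\quad\text{on }G.$$

Obtain $Z^*$ by redrawing $\tau_1$ from its conditional law. Then $Z^*$ is standard Gaussian, it is independent of $Z$ given $\mathcal F$, and $\mathrm{rank}(Z-Z^*)\le1$. By stability,
$$\begin{aligned}P(Z\in\Omega',\ \hat H=H,\ \text{some }\tau_j\in B)&\le n\,P(Z\in\Omega',\ \hat H=H,\ \tau_1\in B)\\&\le n\{4^{-n}+P(H\in\mathcal L(Z^*),\ G,\ \tau_1\in B)\}\\&\le n\{4^{-n}+e^{-cn}P(H\in\mathcal L(Z))\}.\end{aligned}$$
The sum over $H$ is at most $n\{2^{-n}+e^{-cn}E|\mathcal L(Z)|\}$, which tends to zero. □

**Proof of Theorem 2:** The first assertions follow from Lemmas 1 and 5. Let $\hat H$ be $H_0$ or $H_1$. The law $\mathrm{MP}_r$ has positive density inside $I_r$. Lemmas 5 and 6 therefore show that all the ordered $\tau_j$ are uniformly within $o(1)$ of the corresponding quantiles. The same holds for a deterministic subset, and thus for a Wishart matrix.

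Both rules are unchanged when $Z$ is multiplied on the right by an orthogonal matrix. Randomizing the choice of eigenvectors, one can write $A_{\hat H}=\Gamma E\Gamma'$, with $E$ diagonal and ordered, and $\Gamma$ Haar distributed independently of $(E,N)$. Given $N$, let $E^*$ contain the ordered eigenvalues of an independent standard Wishart matrix with $N-1$ degrees of freedom. Then $\|E-E^*\|/N\to0$, and
$$W=\Sigma^{1/2}\Gamma E^*\Gamma'\Sigma^{1/2}/N$$
has the required properties. □

**Proof of Corollary 1:** For a normal sample covariance matrix with $p/N\to r\in(0,\infty)$, three facts are known (Baik and Silverstein 2006, Paul 2007, Noiry 2021). The largest eigenvalue tends to $\Lambda(\theta,r)$. The second tends to $(1+\sqrt r)^2$. The measure giving each eigenvalue the squared inner product of its eigenvector with $v$ converges weakly to a law with mass $\Psi(\theta,r)$ at $\Lambda(\theta,r)$.

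All three facts are preserved by perturbations of vanishing operator norm. If $\theta>\sqrt r$, the largest eigenvalue is isolated and carries this mass. Otherwise the mass is zero, which forces $v'\hat v\to0$. Apply Theorems 1 and 2. For the RMCD, condition on $h_1$ and note that the convergence is uniform for $p/N$ in compact subsets of $(0,\infty)$, by a subsequence argument. □

**Proof of Corollary 2:** Rescale the variables so that $\Sigma=R(\Sigma)$. Then $\|C-W\|\to0$, $\|W\|=O_P(1)$ and $\max_j|W_{jj}-1|\to0$. Hence also $\max_j|C_{jj}-1|\to0$, and the claim follows. The same argument applies to $C_S$ and $\mathrm{Cov}_n$. □

**Proof of Theorem 3:** Let $z_*$ be the standardized outlier, so that $cL^2n\le\|z_*\|^2\le KL^2n$. In this proof the constants do not depend on $k$. It suffices to show that each standardized estimator is a multiple, by a factor of at least $c/n$, of
$$B+\omega(z_*-\bar z)(z_*-\bar z)',\qquad 0\preceq B\preceq KnI,\quad\omega\ge c,\quad\|\bar z\|=o(\sqrt n).\tag{7.10}$$
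In the original coordinates this gives $\hat\lambda\ge cL^2$ and $1-(e'\hat v)^2\le K/L^2+o(1)$.

*S-estimator.* Step 1 of the proof of Theorem 1 remains valid when the competitor and the weights $w$ are built from the $n-k$ clean points. Thus (7.5) holds with $\kappa\to\gamma/t_0$, and $V\succeq cnI$.

Let $t_*=d^2(z_*,m_S,V)\le KL^2$, and suppose that $t_*\ge1$. Replace $V$ by $V+k(z_*-m_S)(z_*-m_S)'$. The log determinant increases by $\log(1+kt_*)$. No distance increases, and $t_*$ drops below $1/k$. So $\sum\rho(t_i)$ decreases by at least $k-3$.

Since $\rho((1+x)t)-\rho(t)\le x$, the new matrix can be divided by a factor of at least $1+(k-3)/n$ before (1.1) is restored. Optimality requires
$$\log(1+KkL^2)\ge\gamma(k-3)-o(1),$$
which fails for large $k$. Therefore $t_*<1$, and $\|V\|\ge\|z_*-m_S\|^2=(1+o(1))\|z_*\|^2$. Together with (7.1) and (7.5), this gives (7.10) for large $k$.

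*MCD and RMCD.* Suppose that $H_0$ contains $j\le k/2$ copies of $z_*$. Identical rows have total leverage at most one, so some clean row has leverage at least $p/h$. Delete $k-j$ clean rows successively by this rule, and then add the remaining copies. The determinant is multiplied by at most $e^{-\gamma k/2}(1+KkL^2)$, which is less than one for large $k$. Hence $j>k/2$.

Each copy in $H_0$ then has leverage below $2/k$, so the copies belong to $H_1$ for large $k$. The squared robust distances average $p$ over $H_0$, which gives $h_1\ge h(1-p/q_n)\ge c\sqrt n$. The mean of the clean points in either subset therefore has norm $O(n^{1/4})$. Now (7.1) gives (7.10). □

**Proof of Theorem 4:** Let $Z^{(i)}$ be $Z$ with row $i$ replaced by an independent copy. By Lemmas 2 and 5, with high probability $H_0\in\mathcal L_0(Z^{(i)})$ for all $i$.

This family, and the matrices $A_{H\setminus\{i\}}$, are independent of $z_i$. On $\{Z^{(i)}\in\Omega\}$, each form $z_i'A_{H\setminus\{i\}}^{-1}z_i$ is within $\varepsilon$ of $\mathrm{tr}A_{H\setminus\{i\}}^{-1}$ except with conditional probability $2e^{-cn}$. By Lemmas 2 and 6(i), these traces tend uniformly to $y/(1-y)$. A union bound over the $ne^{o(n)}$ pairs $(i,H)$ gives
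$$b_i:=z_i'A_{H_0\setminus\{i\}}^{-1}z_i\to y/(1-y)\quad\text{uniformly in }i.$$
Subset means are bounded on $\Omega$. Thus $RD_i^2/h=b_i+o(1)$ for $i\notin H_0$, while (7.1) gives $RD_i^2/h=b_i/(1+b_i)+o(1)$ for $i\in H_0$. Dividing by $p/h\to y$ completes the proof. □
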